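\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\begin{document}
\begin{frontmatter}

\title{Subspace-Newton thresholding with an overestimated sparsity level: the critical condition number $17+12\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient-based hard thresholding recovers $s$-sparse vectors at any restricted condition number, provided that its sparsity level $k$ is a large enough multiple of $s$. We ask whether the same is true of the sparse descent subspace-Newton thresholding (SDSNT) algorithm of Sun, Meng and Zhao, and we find a sharp barrier. Overestimation, with a suitable stepsize, guarantees recovery under $\delta_{3k}\le\delta$ if and only if $\delta<2\sqrt2/3\approx0.943$. This value corresponds to the condition number $17+12\sqrt2$. Above it, for every $k\ge2$, one instance with a $2$-sparse signal defeats all stepsize rules. At distance $\gamma$ below it, a small stepsize $\alpha$ requires a ratio $k/s$ of exact order $(\alpha\gamma)^{-2}$, and the worst-case noise amplification has exact order $\gamma^{-1}$. The barrier disappears when the Newton subspace is made much smaller than $k$.
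\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $y=Ax+\nu$, where $A\in\mathbb{R}^{m\times n}$ with $m<n$ is known, $x$ has at most $s$ significant entries, and $\nu$ is noise. Thresholding algorithms estimate $x$ through the problem
\begin{align}\label{model}
\min_{z\in\mathbb{R}^n}\left\{\tfrac12\|y-Az\|_2^2:~\|z\|_0\le k\right\}.
\end{align}
The level $k$ is chosen by the user and may exceed $s$.

For $k=s$, the standard guarantees bound the restricted isometry constant of $A$. Hard thresholding pursuit (HTP) succeeds if $\delta_{3k}<1/\sqrt3$ \cite{F11}, and iterative hard thresholding (IHT) succeeds if $\delta_{3k}<(\sqrt5-1)/2$ \cite{ZL20}. Such bounds become unnecessary when $k\gg s$. Jain, Tewari and Kar \cite{JTK14} proved that IHT converges at every restricted condition number $\kappa$ once $k\ge32\kappa^2s$, and they obtained similar results for HTP and for two-stage methods. Axiotis and Sviridenko \cite{AS20} reduced the requirement to order $\kappa s$ by adaptive regularization; see \cite{LMW26} on whether this order can be improved.

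Several other algorithms use second-order information \cite{MZ20,ZXQ21,MZ25}. Among them is the sparse descent subspace-Newton thresholding (SDSNT) algorithm of Sun, Meng and Zhao \cite{SMZ26}. It takes a Newton step on the $k$ coordinates where the gradient is largest, thresholds the result, and solves a least squares problem. Its convergence is proved in \cite{SMZ26} for $\delta_{3k}\le\sqrt{3/20}\approx0.387$ and stepsizes in an interval around $1$. That analysis gains nothing from $s<k$.

One motivation given in \cite{SMZ26} is that Newton's method copes with bad scaling better than gradient descent. It is therefore natural to ask: \emph{how ill-conditioned may $A$ be if SDSNT is allowed to overestimate the sparsity?} In view of \cite{JTK14}, one might expect no restriction. We show that there is one, and that it is exactly
\begin{align}\label{critical}
\delta_*=\frac{2\sqrt2}{3},\qquad\text{that is,}\qquad \kappa_*=\frac{1+\delta_*}{1-\delta_*}=17+12\sqrt2\approx33.97 .
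\end{align}
Below $\delta_*$, SDSNT with a small stepsize and a large ratio $k/s$ converges linearly and is stable under noise (Theorem \ref{thm-main}). Above $\delta_*$, no choice of $k$ and no stepsize rule, including exact line search, guarantees the recovery of $2$-sparse vectors (Theorem \ref{thm-lower}). The two theorems also give matching orders for the growth of $k/s$ and of the noise amplification as $\delta\uparrow\delta_*$.

The barrier arises because SDSNT selects its subspace by the gradient but admits new indices by their Newton coefficients. A missing index can have the largest gradient entry and a zero Newton coefficient. A related difficulty is classical for projected Newton methods, where a non-diagonal scaling followed by a Euclidean projection need not give descent \cite{B82}. We know of no earlier sharp threshold for this effect in sparse recovery.

Section \ref{sec-pre} fixes the notation and recalls the algorithm. Section \ref{sec-conv} proves convergence below $\delta_*$. Section \ref{sec-sharp} gives the counterexamples and a modification that removes the barrier, and Section \ref{sec-concl} concludes.

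\section{Preliminary and algorithm}\label{sec-pre}

\subsection{Preliminary}

We assume $1\le s\le k$ and $n\ge2k$, write $\|\cdot\|$ for the Euclidean norm, and put $G=A^TA$. For an index set $U$, the vector $v_U$ agrees with $v$ on $U$ and vanishes on the complement $\overline U$. The columns of $A$ indexed by $U$ form $A_U$, and $\Pi_U$ is the orthogonal projector onto their span. The set $\mathcal L_k(v)$ indexes $k$ entries of $v$ of largest modulus.

\begin{Def}\emph{\cite{CT05}}
The restricted isometry constant $\delta_t$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $t$-sparse vectors $v$.
\end{Def}

With a number $\delta\in[0,1)$ we associate
\begin{align}\label{parameters}
\kappa=\frac{1+\delta}{1-\delta},\qquad \lambda=\sqrt\kappa,\qquad
\gamma=\frac{6-\lambda-\lambda^{-1}}4=\frac32-\frac1{2\sqrt{1-\delta^2}}\le1 .
\end{align}
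The conditions $\gamma>0$, $\delta<\delta_*$ and $\lambda<3+2\sqrt2$ are equivalent. Moreover, $\gamma\sim9\sqrt2\,(\delta_*-\delta)$ as $\delta\to\delta_*$, so $\gamma$ measures the distance to the barrier.

The next counting bound is the usual way to exploit $k>s$; compare \cite[Lemma 1]{JTK14}.

\begin{Lem}\label{lem-count}
If $L=\mathcal L_k(v)$ and $|S|=s\le k$, then $\|v_{S\setminus L}\|\le\sqrt{s/k}\,\|v_{L\setminus S}\|$.
\end{Lem}
\emph{Proof.} Let $t=|S\cap L|$; we may assume $t<s$. None of the $s-t$ entries on $S\setminus L$ exceeds in modulus any of the $k-t$ entries on $L\setminus S$, and $(s-t)/(k-t)\le s/k$. \hfill$\Box$

\subsection{Algorithm}

We state the algorithm of \cite{SMZ26} with a stepsize that may vary between iterations.

\begin{algorithm}[ht]
\caption{SDSNT}
Given $(A,y,k)$, start from $x^0=0$ and $S^0=\emptyset$. For $p=0,1,\dots$:
\begin{itemize}
\item[S1.] Compute $r^p=A^T(y-Ax^p)$ and $\Omega^p=\mathcal L_k(r^p)$. Let $d^p$ be the vector supported in $\Omega^p$ with $(Gd^p)_{\Omega^p}=r^p_{\Omega^p}$. Choose $\alpha_p>0$ and put $u^p=x^p+\alpha_pd^p$.
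\item[S2.] Put $S^{p+1}=\mathcal L_k(u^p)$, and let $x^{p+1}$ minimize $\|y-Az\|$ over all $z$ supported in $S^{p+1}$.
\end{itemize}
\end{algorithm}

The vector $r^p$ vanishes on $S^p$, and $u^p$ vanishes outside $S^p\cup\Omega^p$. As is implicit in \cite{SMZ26}, ties between zero entries are resolved so that
\begin{align}\label{ties}
\Omega^p\cap S^p=\emptyset,\qquad S^{p+1}\subseteq S^p\cup\Omega^p .
\end{align}
All other ties may be resolved arbitrarily.

The iterates do not change when $A$ and $y$ are multiplied by the same positive number. If $\delta_{3k}\le\delta$, the factor $(1-\delta^2)^{-1/4}$ gives the normalization
\begin{align}\label{normal}
\lambda^{-1}\|v\|^2\le\|Av\|^2\le\lambda\|v\|^2\qquad\text{for all $3k$-sparse } v .
\end{align}
It implies $\|(A^Tw)_W\|\le\sqrt\lambda\,\|w\|$ for all $w\in\mathbb{R}^m$ and $|W|\le3k$.

\section{Global convergence}\label{sec-conv}

The constant $\delta_*$ comes from the following lemma. We apply the spectral bound that underlies the Kantorovich inequality to the reflection $e-2d$ of the error $e$.

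\begin{Lem}\label{lem-key}
Assume \eqref{normal} with $\gamma>0$, and let $S,\Omega\subseteq W$ with $|W|\le3k$. Let $e$ be supported in $W$, put $r=Ge$, and suppose that $e_ir_i=0$ for all $i\notin S$. Let $d$ be supported in $\Omega$ with $(Gd)_\Omega=r_\Omega$. Define
\[
\Theta=\langle r_S,\,d+r-Gd\rangle,\qquad \Phi v=\tfrac12v-\tfrac14(5I-G)(Gv)_S\quad(v\in\mathbb{R}^n).
\]
Then
\begin{align}\label{key}
\Theta\ge\frac\gamma2\|Ae\|^2\qquad\text{and}\qquad\|(d-\Phi e)_W\|^2\le5\Theta .
\end{align}
\end{Lem}
\emph{Proof.} Only coordinates in $W$ are involved. We therefore work in $\mathbb{R}^W$ and replace $G$ by $A_W^TA_W$, whose eigenvalues lie in $[\lambda^{-1},\lambda]$. Put
\[
R=\|Ae\|^2=\langle r_S,e\rangle,\qquad h=e-2d,\qquad z=\tfrac12(I-G)h,\qquad B=G-\tfrac14(I-G)^2 .
\]
Since $\langle d,Gd\rangle=\langle d,Ge\rangle$, we have $\langle h,Gh\rangle=R$. The identities
\[
t-\tfrac14(1-t)^2=\tfrac t4\,(6-t-t^{-1})=2-\tfrac14(t-3)^2
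\]
show that $\gamma G\preceq B\preceq2I$. Hence $\sigma:=\langle h,Bh\rangle=R-\|z\|^2$ satisfies $\sigma\ge\gamma R$ and $\|Bh\|^2\le2\sigma$. Next, $2z-r=e-2(d+r-Gd)$, and so
\[
\|z-r_S\|^2=\|z\|^2-\langle r_S,2z-r\rangle=(R-\sigma)-(R-2\Theta).
\]
This is the identity
\begin{align}\label{identity}
2\Theta=\sigma+\|z-r_S\|^2,
\end{align}
which gives the first inequality in \eqref{key}.

For the second, note that $B=I-\frac14(5I-G)(I-G)$, so $Bh=h-\frac12(5I-G)z$. Therefore
\[
2(\Phi e-d)=h-\tfrac12(5I-G)r_S=Bh+\tfrac12(5I-G)(z-r_S).
\]
As $\lambda<6$, we have $\|5I-G\|\le5$. The Cauchy--Schwarz inequality and \eqref{identity} yield
\[
4\|\Phi e-d\|^2\le\left(\sqrt{2\sigma}+\tfrac52\|z-r_S\|\right)^2\le\left(2+\tfrac{25}4\right)2\Theta\le20\Theta .\tag*{$\Box$}
\]

Suppose that $\Omega$ contains all the missing indices of the signal. Then $\Theta=\langle r_S,d\rangle$, and the first inequality says that the part of $d$ on the true support is itself a descent direction. The second says that if this descent is weak, then $d$ is close to a linear function of $e$ that does not depend on $\Omega$. This lets us compare consecutive iterations, which is how we reach the sharp power of $\gamma$.

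\begin{Thm}\label{thm-main}
There are absolute constants $\alpha_{\max},c\in(0,1)$ and $C\ge1$ with the following property. Suppose that
\begin{align}\label{hyp}
\delta_{3k}\le\delta<\frac{2\sqrt2}3,\qquad 0<\alpha\le\alpha_p\le\alpha_{\max}\ \text{ for all }p,\qquad k\ge\frac{Cs}{\alpha^2\gamma^2},
\end{align}
where $\gamma$ is given by \eqref{parameters}. Let $y=Ax+\nu$ with arbitrary $x$ and $\nu$, and put $S=\mathcal L_s(x)$ and $\nu'=\nu+Ax_{\overline S}$. Then the iterates of SDSNT satisfy
\begin{align}\label{bound}
\|x^p-x_S\|\le C(1-c\gamma)^p\|x_S\|+\frac C\gamma\|\nu'\|\qquad(p\ge0).
\end{align}
\end{Thm}
\emph{Proof.} We may assume \eqref{normal}, since the rescaling multiplies $\eta:=\|\nu'\|$ by at most $\sqrt3$. The symbol $\lesssim$ hides absolute constants that do not depend on the later choice of $\alpha_{\max}<1$ and $C$. In particular, $\lambda\lesssim1$.

We keep the sets $S^p$ and $\Omega^p$ generated from the noisy data, and define noise-free vectors on them. Let $\hat x^p$ minimize $\|Ax_S-Az\|$ over $z$ supported in $S^p$. Put $e^p=x_S-\hat x^p$ and $\hat r^p=Ge^p$, and let $\hat d^p$ be supported in $\Omega^p$ with $(G\hat d^p)_{\Omega^p}=\hat r^p_{\Omega^p}$. Write
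\begin{gather*}
W^p=S\cup S^p\cup\Omega^p,\qquad E^p=S^{p+1}\setminus S^p=S^{p+1}\cap\Omega^p,\\
R_p=\|Ae^p\|^2,\qquad \Delta_p=\|A(e^p-e^{p+1})\|,\qquad b_p=\|\hat d^p_{E^p}\| .
\end{gather*}
From the definitions,
\begin{align*}
A(x^p-\hat x^p)&=\Pi_{S^p}\nu', & r^p-\hat r^p&=A^T(I-\Pi_{S^p})\nu',\\
A(d^p-\hat d^p)&=\Pi_{\Omega^p}(I-\Pi_{S^p})\nu', & A\hat d^p&=\Pi_{\Omega^p}Ae^p .
\end{align*}
Thus \eqref{normal} gives
\begin{align}
\max\left\{\|x^p-\hat x^p\|,\ \|d^p-\hat d^p\|,\ \|(r^p-\hat r^p)_{W^p}\|\right\}&\le\sqrt\lambda\,\eta,\label{noise}\\
\max\left\{\|e^p\|,\ \|\hat d^p\|,\ \|\hat r^p_{W^p}\|,\ \|(G\hat d^p)_{W^p}\|\right\}&\le\sqrt{\lambda R_p}.\label{sizes}
\end{align}
The vector $e^p$ is supported in $S\cup S^p$, and $\hat r^p$ vanishes on $S^p$. Hence Lemma \ref{lem-key} applies to $(e^p,\hat d^p,\Omega^p,W^p)$. By \eqref{key} and \eqref{sizes}, the corresponding value $\Theta_p$ satisfies
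\begin{align}\label{theta-R}
\tfrac\gamma2R_p\le\Theta_p\le3\lambda R_p\le18R_p .
\end{align}

{\bf First, we bound $\Theta_p$ in terms of the entering indices $E^p$.} Split $S$ into $S\cap E^p$, $P=(S\cap\Omega^p)\setminus S^{p+1}$ and $M=S\setminus\Omega^p$. Since $\hat r^p-G\hat d^p$ vanishes on $\Omega^p$ and $\hat d^p$ vanishes on $M$,
\begin{align}\label{split}
\Theta_p=\langle\hat r^p_{S\cap E^p},\hat d^p\rangle+\langle\hat r^p_P,\hat d^p\rangle+\langle\hat r^p_M,\hat r^p-G\hat d^p\rangle .
\end{align}
Lemma \ref{lem-count}, applied to $u^p$ and to $r^p$, gives
\begin{align}\label{missed}
\alpha_p\|d^p_P\|=\|u^p_P\|\le\sqrt{s/k}\,\|u^p-x_S\|,\qquad \|r^p_M\|\le\sqrt{s/k}\,\|r^p_{\Omega^p}\| .
\end{align}
Put $\omega=\alpha^{-1}\sqrt{s/k}$, so that $\omega\le\gamma/\sqrt C\le1$. By \eqref{noise}, \eqref{sizes} and \eqref{missed},
\[
\|\hat d^p_P\|+\|\hat r^p_M\|\lesssim\omega\sqrt{R_p}+\eta .
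\]
Moreover, $\hat r^{p+1}$ vanishes on $E^p$, so $\|\hat r^p_{E^p}\|=\|(\hat r^p-\hat r^{p+1})_{E^p}\|\le\sqrt\lambda\,\Delta_p$. Inserting these bounds in \eqref{split}, we obtain an absolute constant $C_0\ge1$ such that
\[
\Theta_p\le C_0\left(\Delta_pb_p+\omega R_p+\eta\sqrt{R_p}\right).
\]
We require $C\ge64C_0^2$, so that $C_0\omega R_p\le\gamma R_p/8$. We also have $C_0\eta\sqrt{R_p}\le\gamma R_p/8+2C_0^2\eta^2/\gamma$. Since $\gamma R_p/4\le\Theta_p/2$, it follows that
\begin{align}\label{ineq-a}
\Theta_p\le C_1\left(\Delta_pb_p+\eta^2/\gamma\right).
\end{align}
Here and in the next two steps, $C_1\ge18$ is one sufficiently large absolute constant.

{\bf Second, we bound $b_p$ by comparing two iterations.} We have $E^p\subseteq W^p\cap W^{p+1}$. By \eqref{ties}, $\hat d^{p+1}$ vanishes on $E^p\subseteq S^{p+1}$. The linear map $\Phi$ does not depend on $p$, and therefore
\[
\hat d^p_{E^p}=(\hat d^p-\Phi e^p)_{E^p}+\left(\Phi(e^p-e^{p+1})\right)_{E^p}+(\Phi e^{p+1}-\hat d^{p+1})_{E^p}.
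\]
The vector $e^p-e^{p+1}$ is supported in $W^p$, so the middle term has norm $\lesssim\Delta_p$ by \eqref{normal}. The other two terms are controlled by \eqref{key}. Hence
\begin{align}\label{ineq-b}
b_p^2\le C_1\left(\Theta_p+\Theta_{p+1}+\Delta_p^2\right).
\end{align}

{\bf Third, we bound $\Delta_p$ by the change of the residual.} As in \cite{JTD11}, we compare the entering indices with the outgoing set $O=S^p\setminus S^{p+1}$. Since $|O|\le|E^p|$, step S2 gives
\begin{align}\label{swap}
\|x^p_O\|=\|u^p_O\|\le\|u^p_{E^p}\|=\alpha_p\|d^p_{E^p}\| .
\end{align}
With \eqref{noise}, this yields $\|\hat x^p_O\|\le\alpha_{\max}b_p+2\sqrt\lambda\,\eta$. Because $\hat r^{p+1}$ vanishes on $S^{p+1}$ and $\hat r^p$ vanishes on $O$,
\begin{align*}
R_p-R_{p+1}&=\Delta_p^2+2\langle\hat r^{p+1},\hat x^{p+1}-\hat x^p\rangle
=\Delta_p^2-2\langle\hat r^{p+1}-\hat r^p,\hat x^p_O\rangle\\
&\ge\Delta_p^2-2\sqrt\lambda\,\Delta_p\|\hat x^p_O\|\ \ge\ \tfrac12\Delta_p^2-2\lambda\|\hat x^p_O\|^2 .
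\end{align*}
Consequently,
\begin{align}\label{ineq-c}
\Delta_p^2\le2(R_p-R_{p+1})+C_1\left(\alpha_{\max}^2b_p^2+\eta^2\right).
\end{align}

{\bf Finally, we combine the three estimates into a Lyapunov function.} Set
\[
C_2=3C_1^3,\qquad C_3=3C_1C_2,\qquad \alpha_{\max}=\frac1{4C_1\sqrt{C_2}} .
\]
In \eqref{ineq-a} we use $C_1\Delta_pb_p\le b_p^2/(8C_1)+2C_1^3\Delta_p^2$ and then \eqref{ineq-b}. This gives
\begin{align}\label{comb-1}
\Theta_p\le\tfrac18(\Theta_p+\Theta_{p+1})+C_2\Delta_p^2+C_1\eta^2/\gamma .
\end{align}
Next we insert \eqref{ineq-b} in \eqref{ineq-c}. Since $C_1^2\alpha_{\max}^2=1/(16C_2)\le1/2$, we get
\begin{align}\label{comb-2}
\Delta_p^2\le4(R_p-R_{p+1})+\frac{\Theta_p+\Theta_{p+1}}{8C_2}+2C_1\eta^2 .
\end{align}
Together, \eqref{comb-1} and \eqref{comb-2} give
\[
\Theta_p\le\tfrac14(\Theta_p+\Theta_{p+1})+4C_2(R_p-R_{p+1})+C_3\eta^2/\gamma .
\]
In terms of $F_p:=4C_2R_p-\Theta_p/4$, this reads
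\[
F_{p+1}\le F_p-\tfrac12\Theta_p+C_3\eta^2/\gamma .
\]
By \eqref{theta-R}, we have $3C_2R_p\le F_p\le4C_2R_p$ and $\Theta_p/2\ge\gamma F_p/(16C_2)$. With $c=1/(32C_2)$, induction yields
\[
F_p\le(1-2c\gamma)^pF_0+\frac{C_3\eta^2}{2c\gamma^2}.
\]
Now $R_0\le\lambda\|x_S\|^2$, $\sqrt{1-2c\gamma}\le1-c\gamma$, and $\|x^p-x_S\|\le\sqrt{\lambda R_p}+\sqrt\lambda\,\eta$. Thus \eqref{bound} holds once $C$ is large enough. \hfill$\Box$

\medskip
The constants produced by this proof are large. For exact data, a one-step argument gives explicit ones, at the price of a stepsize proportional to $\gamma$.

\begin{Rem}\label{rem-explicit}\rm
Let $x$ be $s$-sparse, $y=Ax$ and $\delta_{3k}\le\delta<\delta_*$. If $\alpha_p=\alpha\le\gamma/(8\kappa)$ and $k\ge64\kappa s/(\alpha\gamma)^2$, then
\[
\|y-Ax^{p+1}\|^2\le(1-\alpha\gamma/4)\,\|y-Ax^p\|^2 .
\]
Indeed, the hats may now be dropped, and $\|A(e^p-td^p)\|^2\le R_p$ for $0\le t\le1$. By \eqref{missed}, each of the last two terms in \eqref{split} is at most $\lambda\omega R_p\le\gamma R_p/8$. Hence $\langle r^p,d^p_{S\cap E^p}\rangle\ge\gamma R_p/4$. The vector $x^p-x^p_O+\alpha d^p_{S\cap E^p}$ is supported in $S^{p+1}$. Comparing $x^{p+1}$ with it and using \eqref{swap} gives $R_{p+1}\le(1-\alpha\gamma/2+2\kappa\alpha^2)R_p$, which implies the claim.
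\end{Rem}

\section{Sharpness}\label{sec-sharp}

\subsection{Counterexamples}

All our lower bounds come from one family of instances. It contains many interchangeable false columns, and the algorithm can only exchange some of them for others.

\begin{Lem}\label{lem-trap}
Let $\delta\in(0,1)$, let $1\le j<k$ and $\ell=k-j$, and let $0\le b\le a\le1/3$. Put $\xi=b/(1+a)$. Let $\bar\alpha\in(0,\infty]$, with $\bar\alpha<\infty$ if $b>0$. Suppose that
\begin{align}\label{trap-hyp}
\frac{6+a}{\sqrt{1+3a}}<6-4\gamma\qquad\text{and}\qquad \xi\sqrt{\ell/j}<\max\left\{\tfrac12-\xi,\ \frac1{\bar\alpha}\right\}.
\end{align}
Then there are a matrix $A$ with $m<n$ and $\delta_{3k}\le\delta$, a $2j$-sparse vector $x$, and a vector $\nu$ with $\|\nu\|\le2(a-b)$, such that the following holds. For all positive real stepsizes $\alpha_p\le\bar\alpha$, SDSNT applied to $y=Ax+\nu$ satisfies $\|x^p-x\|=\sqrt2$ for every $p\ge1$.
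\end{Lem}
\emph{Proof.} {\bf First, we construct the instance.} Partition $\{1,\dots,2k\}$ into sets $J$, $T$, $D$ of sizes $j$, $j$, $2\ell$. For a set $U$, let $\chi_U$ be its indicator vector divided by $\sqrt{|U|}$. Put $w=\sqrt2\,\chi_D$ and $\psi=\chi_T+w$. Note that $w=\chi_U+\chi_V$ whenever $D$ is split into two sets $U,V$ of size $\ell$. For $\varepsilon\ge0$ define the $2k\times2k$ matrix
\[
H_\varepsilon=I+(2+a)\chi_T\chi_T^\top+2\left(\chi_Tw^\top+w\chi_T^\top\right)+ww^\top-\varepsilon\left(\chi_J\psi^\top+\psi\chi_J^\top\right).
\]
On the plane with orthonormal basis $(\chi_T,\chi_D)$, the matrix $H_0$ acts as
\[
\begin{pmatrix}3+a&2\sqrt2\\2\sqrt2&3\end{pmatrix},
\]
and it is the identity on the orthogonal complement. The eigenvalues $t_\pm$ of this block have sum $6+a$ and product $1+3a$. They satisfy $0<t_-<1/2$ and $t_+>3$. Hence $H_0$ has condition number $t_+/t_-$, and \eqref{trap-hyp} gives
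\[
\sqrt{t_+/t_-}+\sqrt{t_-/t_+}=\frac{6+a}{\sqrt{1+3a}}<6-4\gamma=\lambda+\lambda^{-1}.
\]
So for small $\varepsilon>0$, the matrix $H_\varepsilon$ is positive definite with condition number below $\kappa$. Its smallest eigenvalue is still below $1/2$ and its largest is still above $3$.

Let $A'$ have fewer rows than columns and satisfy $\delta_{3k}(A')\le1/2$. Gaussian matrices provide such an $A'$ with arbitrarily small aspect ratio \cite{CT05}. Let $A$ be block diagonal with blocks $H_\varepsilon^{1/2}$ and $A'$. Extending vectors by zeros, put
\[
\tau=\frac{3+b}\varepsilon,\qquad x=\tau\chi_J+\chi_T,\qquad \nu=-(a-b)H_\varepsilon^{-1/2}\chi_T .
\]
Then $A^T\nu=-(a-b)\chi_T$. Since $\langle\chi_T,H_0^{-1}\chi_T\rangle=3/(1+3a)<4$, we have $\|\nu\|\le2(a-b)$ for small $\varepsilon$. The Gram matrix of any $3k$ columns of $A$ has its spectrum between the extreme eigenvalues of $H_\varepsilon$. Multiplying $A$ and $\nu$ by a suitable factor below $1$ therefore achieves $\delta_{3k}\le\delta$. This factor does not affect the iterates, and we omit it.

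{\bf Second, we compute the iterates.} We show by induction that, for every $p\ge1$,
\begin{align}\label{trap}
S^p=J\cup U\qquad\text{for some }U\subset D\text{ with }|U|=\ell .
\end{align}
For any such $U$,
\begin{gather*}
H_\varepsilon\chi_J=\chi_J-\varepsilon\psi,\qquad H_\varepsilon\chi_T=(3+a)\chi_T+2w-\varepsilon\chi_J,\\
H_\varepsilon\chi_U=\chi_U+2\chi_T+w-\varepsilon\chi_J .
\end{gather*}
It follows that $r^0=A^Ty=(\tau-\varepsilon)\chi_J-(1+b)w$. For small $\varepsilon$ the entries on $J$ are the largest, so $S^1=\Omega^0$ has the form \eqref{trap}.

Assume \eqref{trap} and put $V=D\setminus U$. We have
\[
A^T\left(y-A(\tau\chi_J+\chi_U)\right)=H_\varepsilon(\chi_T-\chi_U)-(a-b)\chi_T=(1+b)\chi_T+\chi_V .
\]
This vector vanishes on $S^p$. Therefore
\begin{align}\label{trap-iterate}
x^p=\tau\chi_J+\chi_U,\qquad r^p=(1+b)\chi_T+\chi_V,\qquad\|x^p-x\|=\sqrt2 .
\end{align}
The vector $r^p$ has exactly $k$ nonzero entries, so $\Omega^p=T\cup V$. With $\zeta=\frac12-\xi$ we have $(3+a)\xi+2\zeta=1+b$ and $2\xi+2\zeta=1$. These are the Newton equations on $\Omega^p$, whence
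\[
d^p=\xi\chi_T+\zeta\chi_V,\qquad u^p=\tau\chi_J+\chi_U+\alpha_p\xi\chi_T+\alpha_p\zeta\chi_V .
\]
Take $\varepsilon$ so small that $\tau>\sqrt{j/\ell}$ and, if $b>0$, also $\tau>\bar\alpha\xi$. The entries of $u^p$ on $J$ then strictly exceed all entries outside the $k$-element set $J\cup V$. Hence $J\subseteq S^{p+1}$. By \eqref{trap-hyp}, the entries on $T$ are strictly smaller than those on at least one of $U$ and $V$. They are also smaller than those on $J$, so at least $k$ entries exceed them. Hence $T\cap S^{p+1}=\emptyset$, and $S^{p+1}$ has the form \eqref{trap}. \hfill$\Box$

\begin{Thm}\label{thm-lower}
Let $2\le s\le k$ and $\delta\in(0,1)$. In each of the following cases, there are a matrix $A$ with $m<n$ and $\delta_{3k}\le\delta$ and a vector $x$ with the stated property.
\begin{itemize}
\item[\rm(i)] Let $\delta>2\sqrt2/3$. Then $x$ is $2$-sparse, and SDSNT with $y=Ax$ satisfies $\|x^p-x\|=\sqrt2$ for all $p\ge1$ and all positive stepsizes.
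\item[\rm(ii)] Let $0<\gamma\le1/3$, $0<\bar\alpha<\infty$ and
\[
k\le\frac{s}{3\gamma^2\min\{\bar\alpha,3\}^2}.
\]
Then $x$ is $s$-sparse, and SDSNT with $y=Ax$ satisfies $\|x^p-x\|=\sqrt2$ for all $p\ge1$ and all stepsizes in $(0,\bar\alpha]$.
\item[\rm(iii)] Let $0<\gamma\le1/3$. Then $x$ is $2$-sparse, and there is $\nu$ with $\|\nu\|\le2\gamma$ such that SDSNT with $y=Ax+\nu$ satisfies $\|x^p-x\|=\sqrt2$ for all $p\ge1$ and all positive stepsizes.
\end{itemize}
\end{Thm}
\emph{Proof.} In case (i) we have $\gamma<0$, so Lemma \ref{lem-trap} applies with $j=1$, $a=b=0$ and $\bar\alpha=\infty$.

In the other two cases take $a=\gamma$. The first condition in \eqref{trap-hyp} holds because
\[
(6-4\gamma)^2(1+3\gamma)-(6+\gamma)^2=3\gamma\,(16-43\gamma+16\gamma^2)>0\qquad(0<\gamma\le1/3).
\]
For (iii), take $j=1$, $b=0$ and $\bar\alpha=\infty$. For (ii), take $b=\gamma$ and $j=\lfloor s/2\rfloor\ge s/3$. Then
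\[
\xi\sqrt{\ell/j}<\frac\gamma{1+\gamma}\sqrt{\frac{3k}s}\le\frac1{(1+\gamma)\min\{\bar\alpha,3\}} .
\]
If $\bar\alpha\le3$, the right-hand side is at most $1/\bar\alpha$. Otherwise it is at most $\frac{1-\gamma}{2(1+\gamma)}=\frac12-\xi$. \hfill$\Box$

\medskip
For $\gamma\le1/3$, parts (ii) and (iii) show that the factors $(\alpha\gamma)^{-2}$ in \eqref{hyp} and $\gamma^{-1}$ in \eqref{bound} are optimal up to absolute constants. They also show that larger stepsizes cannot improve either power of $\gamma$. We can now answer the question of the introduction.

\begin{Cor}\label{cor-iff}
For $\delta\in[0,1)$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] There are $\alpha>0$ and $\rho\ge1$ such that SDSNT with constant stepsize $\alpha$ and $y=Ax$ converges to $x$ whenever $x$ is $s$-sparse, $k\ge\rho s$ and $\delta_{3k}\le\delta$.
\item[\rm(b)] $\delta<2\sqrt2/3$.
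\end{itemize}
\end{Cor}
\emph{Proof.} Theorem \ref{thm-main} shows that (b) implies (a). Now let $\delta\ge\delta_*$, and fix $\alpha$, $s\ge2$ and $k\ge s$. Theorem \ref{thm-lower}(ii) applies with $\bar\alpha=\alpha$ to any $\delta'<\delta_*$ close enough to $\delta_*$. It gives a failing instance with $\delta_{3k}\le\delta'<\delta$. \hfill$\Box$

\begin{Rem}\rm
In the instance of Theorem \ref{thm-lower}(i), the missing index has gradient entry $1$, while all other entries are at most $(k-1)^{-1/2}$. Its Newton coefficient is nevertheless zero. The proof involves finitely many supports and only strict comparisons between the sets $J$, $T$ and $D$. For stepsizes with a fixed upper bound, the failure therefore persists under small perturbations of $(A,y)$.

The same instance defeats the compressed Newton pursuit algorithm CNHTP of \cite{MZ25} with subspace dimension $k$, for all positive parameter values. That algorithm adds a multiple of $r^p_{\overline{\Omega^p}}$ to $d^p$. The added term vanishes for $p\ge1$ by \eqref{trap-iterate}. For $p=0$ we have $d^0=\tau\chi_J+\chi_U$ and the added term is a multiple of $\chi_V$, so $S^1$ still has the form \eqref{trap}.
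\end{Rem}

\subsection{A smaller Newton subspace}

In the counterexamples, the Newton direction is spread over almost $k$ false coordinates. This suggests separating the dimension of the subspace from $k$. Let SDSNT$(q)$ be the algorithm with $\Omega^p=\mathcal L_q(r^p)$, where we put $S^{p+1}=S^p\cup\Omega^p$ as long as this set has at most $k$ elements. The next result is modelled on the two-stage analysis in \cite{JTK14}, which also adds far fewer than $k$ indices per iteration.

\begin{Prop}\label{prop-small}
Let $\delta_{3k}\le\delta$ for any $\delta<1$, and let $s\le q\le k/(13\kappa^2)$. If $x$ is $s$-sparse and $y=Ax$, then SDSNT$(q)$ with $\alpha_p=1$ satisfies
\[
\|y-Ax^{p+1}\|^2\le\left(1-\frac1{4\kappa}\right)\|y-Ax^p\|^2\qquad(p\ge0).
\]
\end{Prop}
\emph{Proof.} Assume \eqref{normal}, and put $S=\mathrm{supp}(x)$ and $R=\|y-Ax^p\|^2$. From $R=\langle r^p_S,x-x^p\rangle\le\|r^p_S\|\sqrt{\lambda R}$ and $q\ge s$, we get $\|r^p_{\Omega^p}\|^2\ge R/\lambda$. Since $r^p_{\Omega^p}=(Gd^p)_{\Omega^p}$, it follows that
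\[
\|Ad^p\|^2\ge R/\kappa,\qquad \|A(x-u^p)\|^2=R-\|Ad^p\|^2 .
\]
Let $g=u^p-u^p_{S^{p+1}}$, which has at most $q$ nonzero entries. If $g\ne0$, then $S^{p+1}\setminus S$ has at least $k-s$ elements, and on each of them $|u^p_i-x_i|=|u^p_i|\ge\|g\|_\infty$. Hence
\[
\lambda\|g\|^2\le\frac{\lambda q}{k-s}\|u^p-x\|^2\le\frac{\kappa q}{k-s}R\le\frac R{12\kappa}.
\]
The vector $G(x-u^p)=r^p-Gd^p$ vanishes on $\Omega^p$ and equals $-Gd^p$ on $S^p$. Therefore
\begin{align*}
\|y-Ax^{p+1}\|^2&\le\|A(x-u^p+g)\|^2=R-\|Ad^p\|^2-2\langle Ad^p,Ag_{S^p}\rangle+\|Ag\|^2\\
&\le R-\tfrac12\|Ad^p\|^2+3\lambda\|g\|^2\le\left(1-\frac1{4\kappa}\right)R .\tag*{$\Box$}
\end{align*}

\section{Conclusions}\label{sec-concl}

Overestimating the sparsity extends the guarantee for SDSNT from $\delta_{3k}\le\sqrt{3/20}$ to every bound below $2\sqrt2/3$, and no further. In this worst-case sense the Newton direction is less tolerant of ill-conditioning than the gradient, for which no such barrier exists. We have also found the exact orders of the required overestimation and of the noise amplification near the barrier. A Newton subspace of dimension between $s$ and $k/(13\kappa^2)$ restores recovery at every condition number.

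Theorem \ref{thm-main} needs a small stepsize and a large ratio $k/s$, so it does not replace the result of \cite{SMZ26} for $k=s$. For a prescribed larger stepsize, such as the value $4$ used in the experiments of \cite{SMZ26}, our results show that the critical constant is at most $2\sqrt2/3$. Its exact value remains open.

\end{document}
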